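\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\tG}{\widetilde{\mathbf{G}}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\LM}{\widehat{\mathcal{M}}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\dom}{\mathrm{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
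\DeclareMathOperator{\spn}{span}

\title{On the perturbations that preserve BIBO stability\\ of linear systems on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For four classes of exponentially stable systems on a separable Hilbert space, with finitely many inputs and outputs, we determine the bounded perturbations $P$ of the generator that preserve BIBO stability throughout the class. For additive perturbations that retain exponential stability, with $L^\infty$-admissible control and $L^1$-admissible observation, these are the sums of a Hilbert--Schmidt operator and a scalar with nonpositive real part. If only analytic semigroups are considered, they are the sums of an operator in the Matsaev ideal and an arbitrary scalar. For changes of the Hamiltonian $(A,C)\mapsto(AP,CP)$, with $P$ self-adjoint and coercive, of $L^2$-well-posed systems with strictly dissipative generator, they are just the scalars. If the generators also have sectorial numerical range, they are those $P$ that differ from a scalar by a trace class operator. In particular, the result of Schwenninger, Wierzba and Zwart on arbitrary bounded additive perturbations extends neither to non-analytic semigroups nor to $L^1$-admissible observation.
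\end{abstract}

\section{Introduction}
A stability property of a model is of most use when it survives errors in the model. In this paper we ask which errors are tolerated by \emph{bounded-input-bounded-output (BIBO) stability} of systems formally given by
\[
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad x(0)=0.
\]
This property is the estimate $\|y\|_{L^\infty(0,T)}\le c\|u\|_{L^\infty(0,T)}$ with $c$ independent of $u$ and $T$. It is required, for instance, of the internal dynamics in funnel control \cite{BPS}.

If the state space $X$ is finite-dimensional, any change of $A$ that retains exponential stability also retains BIBO stability. If $X$ is infinite-dimensional and $B$ and $C$ are unbounded, this is no longer so. The problem was taken up in this generality by Schwenninger, Wierzba and Zwart \cite{SWZ}. They showed that BIBO stability passes from $A$ to $A+P$ for bounded $P$ if both semigroups are exponentially stable and analytic, $B$ is $L^\infty$-admissible and $C$ is $L^p$-admissible for some $p>1$ \cite[Cor.~6.9]{SWZ}. They asked for extensions to non-analytic semigroups \cite[Sec.~7]{SWZ}. They also constructed one multiplicative perturbation $AP$ that destroys BIBO stability, by making the transfer function unbounded \cite[Thm.~5.1]{SWZ}.

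Later work has treated duality \cite{SW1} and sufficient conditions for one-dimensional hyperbolic systems \cite{SW2}. The questions of \cite{SWZ} on infinite-dimensional input and output spaces were answered by Arora and Wierzba \cite{AW}. Perturbations from operator ideals have been studied for the semigroup itself \cite{BD}, and Schmid \cite{Sch} showed that compact perturbations can destroy infinite-time admissibility when the semigroups are only strongly stable. We know of no earlier result that relates BIBO stability to the singular values of the perturbation.

Here we characterise the operators $P$ that preserve BIBO stability of \emph{every} system in a given class. The state space is a separable Hilbert space, there are finitely many inputs and outputs, and the semigroup is exponentially stable before and after the perturbation. The results are as follows, where $\Sch_1$, $\Sch_2$ and $\Sch_\omega$ are the trace class, the Hilbert--Schmidt class and the Matsaev ideal.
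\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & additive: $(A+P,B,C)$ & multiplicative: $(AP,B,CP)$\\ \hline
general & $P\in\lambda\I+\Sch_2$ with $\re\lambda\le0$ & $P\in\C\I$\\
parabolic & $P\in\C\I+\Sch_\omega$ & $P\in\C\I+\Sch_1$
\end{tabular}
\end{center}
In the first column, proved in Section~\ref{sec:add}, $B$ is $L^\infty$-admissible, $C$ is $L^1$-admissible, and parabolic means that the semigroup is analytic. The upper entry answers the question from \cite{SWZ} in this setting with the largest possible set of perturbations. The lower entry shows that \cite[Cor.~6.9]{SWZ} fails at $p=1$, and says exactly what remains true there. The failure occurs already for the Dirichlet Laplacian on an interval with suitable scalar input and output and a compact $P$ of arbitrarily small norm. Yet no $P$ from a Schatten class $\Sch_r$, $r<\infty$, can cause it.

In the second column, proved in Section~\ref{sec:mult}, $P$ is self-adjoint and coercive, $A$ is strictly dissipative, $B$ and $C$ are $L^2$-admissible, and parabolic means that $A$ has sectorial numerical range. All counterexamples in this column remain $L^2$-well-posed. Section~\ref{sec:relation} compares them with the example in \cite{SWZ}, where $C$ is left unchanged.

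The Matsaev ideal enters through a criterion for the individual system, Proposition~\ref{prop:criterion}, which turns the problem into one about triangular truncation. The role of $\Sch_\omega$ for such truncations goes back to Matsaev \cite{Mat} and Gohberg and Krein \cite{GK2}, and their logarithmic growth is classical, see also \cite{KP}. We borrow these ideas, as well as Grothendieck's factorisation and Paley's inequality.

\subsection{Notation}
Throughout, $X$ is a separable, infinite-dimensional complex Hilbert space, whose inner product is linear in the first argument. We write $a\lesssim b$ for an inequality up to a constant independent of the running variables, and $\C_\alpha=\{s:\re s>\alpha\}$. The set of Laplace transforms $\Lin\{h\}$ of complex measures $h$ of bounded total variation on $[0,\infty)$ is denoted by $\LM$.

The operator $A$ generates a strongly continuous semigroup $\T$ on $X$ and $R=R(s)=(s\I-A)^{-1}$. The space $X_1$ is $\dom(A)$ with the graph norm and $X_{-1}$ is the dual of $\dom(A^*)$ with respect to the pivot space $X$. Extensions to $X_{-1}$ are denoted by the same symbols. Objects of a perturbed system carry a tilde.

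For $K\in\Lin(X)$ let $s_n(K)=\inf\{\|K-F\|:\operatorname{rank}F<n\}$, $n\ge1$. For compact $K$ these are the singular values. We set
\[
\Sch_r=\Big\{K:\sum_n s_n(K)^r<\infty\Big\},\qquad
\Sch_\omega=\Big\{K:\sum_n \frac{s_n(K)}{n}<\infty\Big\}.
\]
The ideal $\Sch_\omega$ contains every $\Sch_r$ with $r<\infty$, but not every compact operator.

\section{System nodes and their perturbations}
Let $U$ and $Y$ be finite-dimensional. A \emph{system node} consists of a generator $A$, operators $B\in\Lin(U,X_{-1})$ and $C\in\Lin(X_1,Y)$, and a transfer function $\G$ satisfying
\begin{equation}\label{eq:tf}
\G(s)-\G(r)=C[R(s)-R(r)]B .
\end{equation}
This fixes $\G$ up to an additive constant, which affects none of the properties below. We therefore write $\Sigma(A,B,C)$ and choose the constant as is convenient. We use BIBO stability only through the following characterisation.

\begin{theorem}[{\cite[Thms.~3.4 \& 3.5]{SWZ}}]
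A system node with finite-dimensional $U$ and $Y$ is BIBO stable, for smooth or equivalently for essentially bounded inputs, if and only if every entry of $\G$ belongs to $\LM$.
\end{theorem}

As we can argue entry by entry, we take $U=Y=\C$ in all proofs.

Let $\T$ be exponentially stable and $1\le p<\infty$. Then $C$ is \emph{$L^p$-admissible} if $x\mapsto C\T(\cdot)x$ extends to a bounded operator from $X$ to $L^p(0,\infty)$. The image of $x\in X$ has the Laplace transform $CR(s)x$. By duality \cite{W89}, $B$ is \emph{$L^{p'}$-admissible}, $1/p+1/p'=1$, if and only if $B^*$ is $L^p$-admissible for $\T^*$. Both conditions are weakest for $p=1$. The node is \emph{$L^2$-well-posed} if $B$ and $C$ are $L^2$-admissible and $\G$ is bounded on a right half-plane.

\begin{definition}
A system node $\Sigma(A,B,C)$ on $X$ is called
\begin{enumerate}
\item \emph{admissible} if $\T$ is exponentially stable, $B$ is $L^\infty$-admissible and $C$ is $L^1$-admissible;
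\item \emph{of contraction type} if $\re\ip{Ax}{x}\le-\delta\|x\|^2$ on $\dom(A)$ for some $\delta>0$, and $B$ and $C$ are $L^2$-admissible;
\item \emph{of sectorial type} if it is of contraction type and $|\im\ip{Ax}{x}|\lesssim|\re\ip{Ax}{x}|$ on $\dom(A)$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:lac}
Let $a>0$, let $e_1,f_1,e_2,f_2,\dots$ be orthonormal, and let $E_n$ be the orthogonal projection onto $\spn\{e_n,f_n\}$. Put
\[
A=-a\I+i\sum_{n\ge1}2^nE_n,\qquad B=\sum_{n\ge1}e_n,\qquad Cx=\sum_{n\ge1}\ip{x}{f_n},
\]
where $A$ has its maximal domain. Then $C\T(t)x=e^{-at}\sum_n\ip{x}{f_n}e^{i2^nt}$. Since all $L^p(0,2\pi)$-norms, $p<\infty$, are equivalent on lacunary series \cite[Ch.~V]{Zyg}, $C$ is $L^p$-admissible for every $p<\infty$, and so is $B^*$. The node is of contraction type. By \eqref{eq:tf} we may take $\G=0$, so it is $L^2$-well-posed and BIBO stable.
\end{example}

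\subsection{Perturbed system nodes}
For $P\in\Lin(X)$ the adjoint of $A+P$ has domain $\dom(A^*)$. The same holds for $AP$ if $P$ is invertible. Thus $X_{-1}$ does not change, and we can form the \emph{additive perturbation} $\Sigma(A+P,B,C)$ and, if $AP$ is a generator, the \emph{multiplicative perturbation} $\Sigma(AP,B,CP)$. The output operator $CP$ matches the domain $\dom(AP)=P^{-1}\dom(A)$. This is the way a Hamiltonian enters a port-Hamiltonian system \cite{JZ}.

\begin{lemma}\label{lem:pert}
Let $P\in\Lin(X)$ and let the original and the perturbed semigroup be exponentially stable.
\begin{enumerate}
\item For the additive perturbation we have
\begin{equation}\label{eq:add}
\tG-\G=CRP\tR B .
\end{equation}
If $\Sigma(A,B,C)$ is admissible, then so is $\Sigma(A+P,B,C)$, and \eqref{eq:add} is bounded on $\C_0$. Also $L^2$-admissibility of $B$ and of $C$ is inherited.
\item For the multiplicative perturbation with invertible $P$ we have, on $X_{-1}$,
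\begin{equation}\label{eq:res}
P\tR=R+sR(P-\I)\tR,\qquad \tR=\big[P^{-1}-s\tR(P^{-1}-\I)\big]R,
\end{equation}
and
\begin{equation}\label{eq:mult}
\tG-\G=s\,CR(P-\I)\tR B .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Equation~\eqref{eq:add} follows from \eqref{eq:tf} and $\tR B-RB=RP\tR B\in X_1$. The invariance of $L^p$-admissibility of $C$ and $B^*$ is a standard consequence of the variation of constants formula; see \cite[Sec.~5.4]{TW} for $p=2$ and use \cite[Prop.~5.2]{SW1} for $p=1$. Admissibility makes $CR$ and $\tR B$ bounded on $\C_0$.

The identities \eqref{eq:res} follow from
\[
(s\I-A)P=(s\I-AP)+s(P-\I),\qquad (s\I-AP)P^{-1}=(s\I-A)+s(P^{-1}-\I).
\]
The first identity in \eqref{eq:res} and \eqref{eq:tf} give \eqref{eq:mult}.
\end{proof}

\subsection{Auxiliary results}
The positive additive results rest on a form of the little Grothendieck theorem, which is also a case of Maurey's factorisation theorem.

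\begin{lemma}[{\cite[Sec.~7.1]{AK}}]\label{lem:groth}
For every bounded operator $\Psi:X\to L^1(0,\infty)$ there are $0\le w\in L^2(0,\infty)$ and a bounded operator $V:X\to L^2(0,\infty)$ with $\Psi x=w\cdot Vx$ for all $x\in X$.
\end{lemma}

For two such operators we may use a common weight with $\|w\|_2=1$, by adding the weights and rescaling. To disprove BIBO stability we use two classical facts.

\begin{lemma}\label{lem:obstr}
Let $F=\Lin\{h\}\in\LM$.
\begin{enumerate}
\item The restriction of $F$ to $(0,\infty)$ has bounded variation.
\item If $\sum_{k\ge1}|F(-ik)|^2<\infty$, then $\sum_{n\ge1}|F(i2^n)|^2<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part holds because each function $s\mapsto e^{-st}$ has variation at most one. For the second, the numbers $F(ik)$, $k\in\mathbb{Z}$, are the Fourier coefficients of the image of $h$ on $\R/2\pi\mathbb{Z}$. Subtracting an $L^2$-function removes those with $k<0$. By the theorem of F.~and M.~Riesz, what remains is a function $g$ in the Hardy space $H^1$. Paley's inequality $\sum_n|\hat g(2^n)|^2\lesssim\|g\|_1^2$ gives the claim; see \cite[Chs.~3 \& 6]{Dur} for both results.
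\end{proof}

The next lemma shows that, up to a scalar, an operator is no larger than a suitable off-diagonal part of it.

\begin{lemma}\label{lem:extract}
For every $P\in\Lin(X)$ there are $\lambda\in\C$, numbers $\sigma_1\ge\sigma_2\ge\dots\ge0$ and an orthonormal system $e_1,f_1,e_2,f_2,\dots$ with infinite-dimensional orthogonal complement such that
\[
\ip{Pe_n}{f_m}=\sigma_n\delta_{n,m}\qquad\text{and}\qquad s_{10n-9}(P-\lambda\I)\le16\sigma_n .
\]
In particular, $\sum_n\sigma_n^2=\infty$ if $P\notin\C\I+\Sch_2$, and $\sum_n\sigma_n/n=\infty$ if $P\notin\C\I+\Sch_\omega$.
\end{lemma}
\begin{proof}
Put $Z_1=X$. Given a closed subspace $Z_n$ of finite codimension, let $2\sigma_n$ be the supremum of $|\ip{Pe}{f}|$ over orthonormal pairs $e,f\in Z_n$. There is an orthonormal pair $e_n,f_n\in Z_n$ with $\ip{Pe_n}{f_n}=\sigma_n$: take a pair with $\ip{Pe}{f}\ge\sigma_n$ and rotate $f$ towards a unit vector in $Z_n\cap\{e,f,Pe\}^\perp$. Choose a unit vector $g_n\in Z_n\cap\{e_n,f_n\}^\perp$ and set
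\[
Z_{n+1}=Z_n\cap\{e_n,f_n,g_n,Pe_n,P^*f_n\}^\perp .
\]
This gives all assertions except the estimate.

Let $P_n$ be the compression of $P$ to $Z_n$. For orthonormal $e,f\in Z_n$,
\[
|\ip{Pe}{e}-\ip{Pf}{f}|=\tfrac12\,|\ip{P(e+f)}{e-f}+\ip{P(e-f)}{e+f}|\le4\sigma_n .
\]
Any two unit vectors of $Z_n$ are orthogonal to a third, so the numerical range of $P_n$ has diameter at most $8\sigma_n$. The closures of these ranges are nested compact sets and have a common point $\lambda$. As the norm is at most twice the numerical radius, $\|P_n-\lambda\I\|\le16\sigma_n$. Finally, $Z_n$ has codimension at most $5(n-1)$, so $P-\lambda\I$ differs from its compression to $Z_n$ by an operator of rank at most $10(n-1)$.
\end{proof}

\section{BIBO stability under additive perturbations}\label{sec:add}

\begin{definition}
An operator $P\in\Lin(X)$ \emph{additively preserves BIBO stability} on a class of system nodes if $\Sigma(A+P,B,C)$ is BIBO stable for every BIBO stable $\Sigma(A,B,C)$ in the class for which $A+P$ generates an exponentially stable semigroup.
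\end{definition}

\begin{theorem}\label{thm:HS}
An operator $P\in\Lin(X)$ additively preserves BIBO stability on the class of admissible system nodes if and only if $P=\lambda\I+K$ with $\re\lambda\le0$ and $K\in\Sch_2$.
\end{theorem}
\begin{proof}
Let $\G=\Lin\{h\}\in\LM$ and $\re\lambda\le0$. Then $\Sigma(A+\lambda\I,B,C)$ is admissible with transfer function $\Lin\{e^{\lambda t}h\}\in\LM$. Sufficiency follows by applying Proposition~\ref{prop:HSsuff} below to this node. Necessity is Proposition~\ref{prop:HSnec}.
\end{proof}

\begin{theorem}\label{thm:Mat}
An operator $P\in\Lin(X)$ additively preserves BIBO stability on the class of admissible system nodes with analytic semigroup if and only if $P\in\C\I+\Sch_\omega$.
\end{theorem}
\begin{proof}
The two directions are Propositions~\ref{prop:Matsuff} and~\ref{prop:Matnec} below.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:HS}}
\subsubsection{From the Hilbert--Schmidt class to BIBO stability}

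\begin{proposition}\label{prop:HSsuff}
Let $\Sigma(A,B,C)$ be admissible, let $K\in\Sch_2$ and let $A+K$ generate an exponentially stable semigroup. Then the transfer function $\tG$ of $\Sigma(A+K,B,C)$ satisfies $\tG-\G\in\LM$.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:pert} and~\ref{lem:groth}, the extensions of $x\mapsto C\T(\cdot)x$ and $y\mapsto B^*\widetilde\T(\cdot)^*y$ to $X$ have the form $w\cdot Vx$ and $w\cdot Wy$ with $\|w\|_2=1$. Let $K=\sum_ns_n\ip{\cdot}{y_n}x_n$ be a Schmidt expansion, and put $\phi_n=w\cdot Vx_n$ and $\psi_n=w\cdot\overline{Wy_n}$. By \eqref{eq:add},
\[
\tG-\G=\sum_ns_n\,(CRx_n)\,\ip{\tR B}{y_n}=\sum_ns_n\,\Lin\{\phi_n*\psi_n\}.
\]
For a finite index set $N$, let $K_N$ be the corresponding part of the expansion. The operator $VK_NW^*$ has the kernel $k(t,r)=\sum_{n\in N}s_n(Vx_n)(t)\overline{(Wy_n)(r)}$. Hence
\[
\Big\|\sum_{n\in N}s_n\,\phi_n*\psi_n\Big\|_{1}\le\iint w(t)w(r)|k(t,r)|\dd t\dd r\le\|VK_NW^*\|_{\Sch_2}\lesssim\Big(\sum_{n\in N}s_n^2\Big)^{1/2}.
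\]
So $\sum_ns_n\phi_n*\psi_n$ converges in $L^1(0,\infty)$.
\end{proof}

\subsubsection{Counterexamples for all other operators}

\begin{proposition}\label{prop:HSnec}
Suppose $P\in\Lin(X)$ is not of the form $\lambda\I+K$ with $\re\lambda\le0$ and $K\in\Sch_2$. Then there is an $L^2$-well-posed, BIBO stable node $\Sigma(A,B,C)$, with $A+a\I$ skew-adjoint for some $a>\|P\|$, such that $\Sigma(A+P,B,C)$ is not BIBO stable.
\end{proposition}
As $a>\|P\|$, the perturbed semigroup is exponentially stable.
\begin{proof}
\emph{Case 1: $P\notin\C\I+\Sch_2$.} Take the node of Example~\ref{ex:lac} with the vectors of Lemma~\ref{lem:extract} and $a=2\|P\|$. On the imaginary axis $\|RP\|\le\frac12$, and \eqref{eq:add} becomes
\[
\tG=CRP(\I-RP)^{-1}RB .
\]
For $k\ge1$ we have $\|CR(-ik)\|^2=\|R(-ik)B\|^2\le\sum_n(k+2^n)^{-2}\le1/k$. Thus $|\tG(-ik)|\lesssim1/k$.

Since $|2^n-2^m|\ge2^{\max(m,n)-1}$ for $m\ne n$, the operators $R(i2^n)$, $R(i2^n)B$ and $CR(i2^n)$ differ in norm by $O(\sqrt n\,2^{-n})$ from $a^{-1}E_n$, $a^{-1}e_n$ and $a^{-1}\ip{\cdot}{f_n}$, respectively. Let $P_n$ be the compression of $P$ to the plane $E_nX$. Up to an error $O(\sqrt n\,2^{-n})$, the value $\tG(i2^n)$ is therefore
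\[
a^{-2}\ip{P_n(\I-a^{-1}P_n)^{-1}e_n}{f_n}=\ip{(a\I-P_n)^{-1}e_n}{f_n}=\frac{\sigma_n}{\det(a\I-P_n)} .
\]
The determinants are bounded by $4a^2$ in modulus, so $\sum_n|\tG(i2^n)|^2=\infty$. By Lemma~\ref{lem:obstr}, $\tG\notin\LM$.

\emph{Case 2: $P=\lambda\I+K$ with $\re\lambda>0$ and $K\in\Sch_2$.} Fix $a>|\lambda|+\|K\|$. For each $n\ge1$ choose a polynomial $\sum_{0\le k<N_n}p_{n,k}z^k$ that is bounded by $1$ on the unit disc and has $\sum_k|p_{n,k}|=e^{an}$. A multiple of a Rudin--Shapiro polynomial of high degree will do. Put
\[
\nu_n=\sum_kp_{n,k}\,\delta_{n+k/N_n},\qquad\nu=\sum_nn^{-2}\nu_n,\qquad F=\sum_nn^{-2}\Lin\{\nu_n\}.
\]
Then $F$ is analytic on $\C_0$, and bounded and continuous on its closure. Identify $X$ with $L^2(\R)$ and let
\[
(Ax)(\xi)=(i\xi-a)x(\xi),\qquad B(\xi)=F(i\xi),\qquad Cx=\frac1{2\pi}\int_\R x(\xi)\dd\xi .
\]
By Plancherel's theorem $B$ and $C$ are $L^2$-admissible. By Cauchy's formula,
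\[
\G'(s)=-\frac1{2\pi}\int_\R\frac{F(i\xi)}{(s+a-i\xi)^2}\dd\xi=F'(s+a).
\]
So we may take $\G=F(\cdot+a)=\Lin\{e^{-at}\nu\}$, and $e^{-at}\nu$ has total variation at most $\sum_nn^{-2}$.

On $\C_{\re\lambda}$, the transfer function $\G(\cdot-\lambda)$ of $\Sigma(A+\lambda\I,B,C)$ is the Laplace transform of $e^{(\lambda-a)t}\nu$. This measure has total variation at least $e^{-a}\sum_nn^{-2}e^{n\re\lambda}=\infty$. By uniqueness of Laplace transforms, $\Sigma(A+\lambda\I,B,C)$ is not BIBO stable. By Proposition~\ref{prop:HSsuff}, neither is $\Sigma(A+P,B,C)$.
\end{proof}

\begin{remark}
The threshold $\Sch_2$ is not caused by the degenerate transfer function $\G=0$. Consider the delay line
\[
\partial_tx=-\partial_\xi x\quad\text{on }(0,4\pi),\qquad x(0,t)=u(t),\qquad y(t)=x(4\pi,t).
\]
Let $e_n$ and $f_n$ be the restrictions of $(2\pi)^{-1/2}e^{-i2^n\xi}$ to $(0,2\pi)$ and $(2\pi,4\pi)$, and let $P=\sum_n\sigma_n\ip{\cdot}{e_n}f_n$ with $(\sigma_n)$ bounded. As $P\T(t)P=0$, the perturbed semigroup is nilpotent and $\tG-\G=CRPRB$. Here $R(s)B=e^{-s\xi}$ and $CR(s)x=\int_0^{4\pi}e^{-s(4\pi-\xi)}x(\xi)\dd\xi$. So $(\tG-\G)(ik)$ equals $2\pi\sigma_n$ for $k=2^n$ and vanishes for all other integers $k$. By Lemma~\ref{lem:obstr} and Proposition~\ref{prop:HSsuff}, the perturbed delay line is BIBO stable if and only if $P\in\Sch_2$.
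\end{remark}

\subsection{Proof of Theorem~\ref{thm:Mat}}
Up to Proposition~\ref{prop:Matsuff}, let $\Sigma(A,B,C)$ be admissible with analytic semigroup, so that $\|A\T(t)\|\lesssim1/t$ for $t>0$. Write $B=-Ab$ and $Cx=-\ip{Ax}{c}$ with $b,c\in X$, and put
\[
\Phi(t)=(\I-\T(t))b,\qquad\Theta(t)=(\I-\T(t)^*)c .
\]
These are the states produced by a unit step input in the system and in its dual. They are bounded and continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Since $\Phi'(t)=\T(t)B$ and $\ip{x}{\Theta'(t)}=C\T(t)x$, admissibility means that
\begin{equation}\label{eq:weak}
\int_0^\infty\big(|\ip{x}{\Phi'(t)}|+|\ip{x}{\Theta'(t)}|\big)\dd t\lesssim\|x\|,\qquad x\in X .
\end{equation}

\subsubsection{A criterion for the individual system}

\begin{lemma}\label{lem:square}
The functions $t\|\Phi'(t)\|$ and $t\|\Theta'(t)\|$ belong to $L^2((0,\infty),\mathrm{d}t/t)$.
\end{lemma}
\begin{proof}
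By symmetry we only treat $\Phi$. Put $\Delta(t)=\Phi(2t)-\Phi(t)=(\T(t)-\T(2t))b$. By \eqref{eq:weak}, all finite sums $\sum_k\pm\Delta(2^kt)$ are bounded in norm, uniformly in $t$ and in the signs. Averaging their squared norms over the signs gives $\sum_{k\in\mathbb{Z}}\|\Delta(2^kt)\|^2\lesssim1$. Integrating over $1\le t\le2$ shows that $\|\Delta(\cdot)\|\in L^2(\mathrm{d}t/t)$.

From $\Delta(2r)=(\T(r)+\T(2r))\Delta(r)$ we get $\|A\Delta(2r)\|\lesssim\|\Delta(r)\|/r$. As $\T(2t)b=\sum_{k\ge0}\Delta(2^{k+1}t)$ and $A$ is closed,
\[
t\|\Phi'(2t)\|=t\|A\T(2t)b\|\lesssim\sum_{k\ge0}2^{-k}\|\Delta(2^kt)\| .
\]
The claim follows since dilations are isometries of $L^2(\mathrm{d}t/t)$.
\end{proof}

\begin{proposition}\label{prop:criterion}
Let $\Sigma(A,B,C)$ be admissible with analytic semigroup, let $P\in\Lin(X)$ and let $A+P$ generate an exponentially stable semigroup. Then $\tG-\G\in\LM$ if and only if
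\[
q(t)=\ip{P\Phi(t)}{\Theta(t)}
\]
has bounded variation on $(0,\infty)$.
\end{proposition}
\begin{proof}
By \eqref{eq:add}, $\tG-\G=CRPRB+CRP\tR PRB$. Both semigroups are analytic and exponentially stable. So for some $\delta>0$ the functions $CR$, $RB$ and $(1+|s|)\tR$ are bounded on $\C_{-\delta}$. The second summand thus lies in the Hardy space $H^2(\C_{-\delta})$. By the Paley--Wiener theorem it is the Laplace transform of a function in $e^{-\delta t}L^2\subset L^1$. It remains to decide when $CRPRB\in\LM$.

The function $Q(t)=\int_0^t\ip{P\Phi(r)}{\Theta(t-r)}\dd r$ has the Laplace transform $s^{-2}CRPRB$. We split the integral at $t/2$, substitute $r\mapsto t-r$ in the second half and differentiate. This gives
\begin{align*}
Q'(t)&=q(t/2)+\int_0^{t/2}\big[\ip{P\Phi(r)}{\Theta'(t-r)}+\ip{P\Phi'(t-r)}{\Theta(r)}\big]\dd r,\\
Q''(t)&=q'(t/2)+\int_0^{t/2}\big[\ip{P\Phi(r)}{\Theta''(t-r)}+\ip{P\Phi''(t-r)}{\Theta(r)}\big]\dd r .
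\end{align*}
In particular $Q'$ is bounded, and $CRPRB=s\Lin\{Q'\}$. This equals $\Lin\{h\}$ exactly when $Q'(t)=h([0,t])$ for $t>0$. Hence $CRPRB\in\LM$ if and only if $Q''\in L^1(0,\infty)$, and it suffices to show that $Q''-q'\in L^1(0,\infty)$.

Using $\int_0^{t/2}\Theta''(t-r)\dd r=\Theta'(t)-\Theta'(t/2)$ and the same identity for $\Phi$, we find $Q''-q'=\rho_1+\overline{\rho_2}$. Here
\[
\rho_1(t)=\ip{P(\Phi(t/2)-\Phi(t))}{\Theta'(t/2)}+\int_0^{t/2}\ip{P(\Phi(r)-\Phi(t))}{\Theta''(t-r)}\dd r,
\]
and $\rho_2$ is obtained by replacing $(P,\Phi,\Theta)$ with $(P^*,\Theta,\Phi)$. For $0\le r\le t/2$, the semigroup property and analyticity give
\[
\|\Theta'(t/2)\|+t\|\Theta''(t-r)\|\lesssim\|\Theta'(t/4)\|.
\]
With $\gamma(t)=t\|\Phi'(t)\|$, both $\frac t2\|\Phi(t/2)-\Phi(t)\|$ and $\int_0^t\|\Phi(r)-\Phi(t)\|\dd r$ are at most $\int_0^t\gamma(r)\dd r$. Therefore
\[
\int_0^\infty|\rho_1(t)|\dd t\lesssim\int_0^1\int_0^\infty t\|\Theta'(t/4)\|\,\gamma(\tau t)\,\frac{\mathrm{d}t}{t}\dd\tau .
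\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:square}, the inner integral is bounded independently of $\tau$. The same argument applies to $\rho_2$.
\end{proof}

\subsubsection{From the Matsaev ideal to BIBO stability}

\begin{proposition}\label{prop:Matsuff}
Under the assumptions of Proposition~\ref{prop:criterion}, $P\in\C\I+\Sch_\omega$ implies $\tG-\G\in\LM$.
\end{proposition}
\begin{proof}
The function $q$ is linear in $P$. For $P=\I$ it equals $\ip{2\Phi(t)-\Phi(2t)}{c}$, which has bounded variation by \eqref{eq:weak}. So consider $K\in\Sch_\omega$. By symmetry it suffices to show that $\ip{K\Phi}{\Theta'}$ is integrable.

Let $u$ be measurable with $|u|\le1$ and compact support in $(0,\infty)$. Then
\[
\int_0^\infty u(t)\ip{K\Phi(t)}{\Theta'(t)}\dd t=\tr(KM_u),\qquad M_u=\int_0^\infty u(t)\ip{\cdot}{\Theta'(t)}\Phi(t)\dd t\in\Sch_1 .
\]
By \eqref{eq:weak} and Lemma~\ref{lem:groth} we can write $\ip{x}{\Phi'(\cdot)}=w\cdot Vx$ and $\ip{x}{\Theta'(\cdot)}=w\cdot Wx$ with $\|w\|_2=1$. As $\Phi(0)=0$, this gives
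\[
\ip{M_ux}{y}=\ip{u\cdot Wx}{JVy}_{L^2},\qquad\text{where}\quad(Jv)(t)=w(t)\int_0^tw(r)v(r)\dd r .
\]
Hence $s_n(M_u)\le\|V\|\|W\|s_n(J)$.

Divide $(0,\infty)$ into consecutive intervals $I_1,\dots,I_n$ with $\int_{I_j}w^2=1/n$. The block diagonal part of $J$ with respect to this partition has norm at most $1/n$. The remaining part has its range in the span of the $n-1$ functions $w\chi_{I_j}$, $j\ge2$. So $s_n(J)\le1/n$, and von Neumann's trace inequality (see \cite{GK1}) yields
\[
|\tr(KM_u)|\le\sum_ns_n(K)s_n(M_u)\le\|V\|\|W\|\sum_n\frac{s_n(K)}n .
\]
Taking the supremum over $u$ completes the proof.
\end{proof}

\subsubsection{Counterexamples with prescribed spectrum}

\begin{proposition}\label{prop:Matnec}
Let $P\in\Lin(X)$ with $P\notin\C\I+\Sch_\omega$, and let $\|P\|<\mu_1\le\mu_2\le\dots\to\infty$. Then there is an admissible node $\Sigma(A,B,C)$ with $\G=0$, where $A$ is self-adjoint with compact resolvent and eigenvalues $(-\mu_k)$, such that $\Sigma(A+\varepsilon P,B,C)$ is not BIBO stable for any $0<|\varepsilon|\le1$.
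\end{proposition}
\begin{proof}
We first construct $b$ and $c$, and then $A$. Take $e_n$, $f_n$ and $\sigma_n$ from Lemma~\ref{lem:extract}. For every $m$ we have $\sum_n\sigma_{m+n}/n=\infty$. So we can divide the positive integers into consecutive blocks $I_j=\{m_j+1,\dots,m_j+N_j\}$, $j\ge1$, with
\[
\sum_{n=1}^{N_j}\frac{\sigma_{m_j+n}}n\ge4^j .
\]
Let $L_N$ be the lower triangular $N\times N$ matrix with all entries on and below the diagonal equal to one. The inverse of $L_N^*L_N$ is a second difference matrix, and its well-known eigenvalues give
\[
s_n(L_N)=\Big(2\sin\frac{(2n-1)\pi}{4N+2}\Big)^{-1}\ge\frac{N}{\pi n},\qquad 1\le n\le N .
\]
Let $(\phi_k)_{k\in I_j}$ and $(\psi_k)_{k\in I_j}$ be orthonormal bases of $\spn\{e_n:n\in I_j\}$ and $\spn\{f_n:n\in I_j\}$. As the bases vary, $M=(\ip{P\phi_l}{\psi_k})_{k,l\in I_j}$ runs through all matrices with singular values $(\sigma_n)_{n\in I_j}$. By the singular value decomposition of $L_{N_j}$, we can thus choose them so that
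\begin{equation}\label{eq:block}
\sum_{k,l\in I_j,\ k\le l}\ip{P\phi_l}{\psi_k}=\tr(ML_{N_j})=\sum_{n=1}^{N_j}\sigma_{m_j+n}\,s_n(L_{N_j})\ge\frac{4^jN_j}{\pi}.
\end{equation}
If $k$ and $l$ lie in different blocks, then $\ip{P\phi_l}{\psi_k}=0$. With $\beta_k=2^{-j}N_j^{-1/2}$ for $k\in I_j$, define the vectors $b=\sum_k\beta_k\phi_k$ and $c=\sum_k\beta_k\psi_k$ of $X$.

Let $(v_1,v_2,\dots)=(\psi_1,\phi_1,\psi_2,\phi_2,\dots)$. Let $\Pi_m$ be the orthogonal projection onto the closed span of $\{v_l:l\ge m\}$, and put $q_m=\ip{P\Pi_mb}{\Pi_mc}$. For $k\in I_j$ we have
\[
q_{2k-1}-q_{2k}=\frac1{4^jN_j}\sum_{l\in I_j,\ l\ge k}\ip{P\phi_l}{\psi_k}.
\]
By \eqref{eq:block}, these differences add up to at least $1/\pi$ over each block. Hence $\sum_m|q_m-q_{m+1}|=\infty$.

Now choose a subsequence $(\nu_m)$ of $(\mu_k)$ that omits infinitely many terms and satisfies $\nu_m\ge4^m\nu_{m-1}$. Put $Av_m=-\nu_mv_m$, and assign the omitted eigenvalues to an orthonormal basis of the orthogonal complement of the $v_m$. Let $B=-Ab$ and $Cx=-\ip{Ax}{c}$. The spectral theorem gives $\int_0^\infty|\ip{A\T(t)x}{y}|\dd t\le\|x\|\|y\|$, so the node is admissible. As $b$ and $c$ lie in orthogonal reducing subspaces of $A$, we may take $\G=0$.

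The times $t_m=2^m/\nu_m$ are decreasing. For $l\ge m$ we have $e^{-\nu_lt_m}\le2^{-m}$, and for $l<m$ we have $1-e^{-\nu_lt_m}\le2^{-m}$. Therefore $|q(t_m)-q_m|\lesssim2^{-m}$, and $q$ has unbounded variation. The same is true of $\varepsilon q$. Since $\mu_1>\|P\|$, the semigroup generated by $A+\varepsilon P$ is exponentially stable, and Proposition~\ref{prop:criterion} gives the claim.
\end{proof}

\begin{remark}
For $\mu_k=\pi^2k^2$ the operator $A$ is unitarily equivalent to the Dirichlet Laplacian on $L^2(0,1)$. A possible $P$ is any compact operator with $s_n(P)=1/\log(n+1)$. In contrast, Proposition~\ref{prop:Matsuff} applies whenever $s_n(P)\lesssim(\log(n+1))^{-\alpha}$ for some $\alpha>1$.
\end{remark}

\section{BIBO stability under multiplicative perturbations}\label{sec:mult}
Let $P\in\Lin(X)$ be self-adjoint and coercive. In the equivalent inner product $\ip{x}{y}_P=\ip{Px}{y}$ we have $\ip{APx}{x}_P=\ip{APx}{Px}$. So if $\Sigma(A,B,C)$ is of contraction type, the invertible operator $AP$ generates an exponentially stable semigroup that is contractive for this inner product. It is analytic if the node is of sectorial type. We say that $P$ \emph{multiplicatively preserves BIBO stability} on a class of such nodes if $\Sigma(AP,B,CP)$ is BIBO stable for every BIBO stable $\Sigma(A,B,C)$ in the class.

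For $P=\lambda\I$ with $\lambda>0$ we have $\tG(s)=\G(s/\lambda)$. This change of the time scale affects neither BIBO stability nor $L^2$-well-posedness. If $P-\lambda\I$ is compact, then necessarily $\lambda>0$, and we may therefore assume that $\lambda=1$.

\begin{theorem}\label{thm:trace}
A self-adjoint, coercive $P\in\Lin(X)$ multiplicatively preserves BIBO stability on the class of system nodes of sectorial type if and only if $P\in\C\I+\Sch_1$.
\end{theorem}
\begin{proof}
After the above normalisation, sufficiency follows from Proposition~\ref{prop:trsuff} below. Necessity is Proposition~\ref{prop:trnec}.
\end{proof}

\begin{theorem}\label{thm:scalar}
A self-adjoint, coercive $P\in\Lin(X)$ multiplicatively preserves BIBO stability on the class of system nodes of contraction type if and only if $P\in\C\I$. For every other such $P$ there is a counterexample whose perturbation is $L^2$-well-posed.
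\end{theorem}
\begin{proof}
Scalars were treated above. If $P\notin\C\I+\Sch_1$, apply Proposition~\ref{prop:trnec}. The remaining case is covered, after normalisation, by Proposition~\ref{prop:compact}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trace}}
We need two known facts. Let $\T$ be exponentially stable, analytic and contractive for an equivalent inner product. Then McIntosh's square function estimate \cite{McI} holds:
\begin{equation}\label{eq:sq}
\int_0^\infty t\|A\T(t)x\|^2\dd t\lesssim\|x\|^2,\qquad x\in X .
\end{equation}
Moreover, by Le Merdy's theorem \cite{LM}, $C$ is $L^2$-admissible if and only if
\begin{equation}\label{eq:weiss}
\sup_{s\in\C_0}\sqrt{\re s}\,\|CR(s)\|<\infty .
\end{equation}
Both facts apply to $\T^*$ as well.

\subsubsection{From the trace class to BIBO stability}

\begin{proposition}\label{prop:trsuff}
Let $P\in\Lin(X)$ be invertible. Suppose that $A$ and $AP$ generate exponentially stable analytic semigroups, each contractive for some equivalent inner product, and that $B$ and $C$ are $L^2$-admissible for $\T$. Then:
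\begin{enumerate}
\item $B$ and $CP$ are $L^2$-admissible for $\widetilde\T$, and $\tG-\G$ is bounded on $\C_0$.
\item If $P-\I\in\Sch_1$, then $\tG-\G\in\LM$.
\end{enumerate}
\end{proposition}
\begin{proof}
The functions $sR(s)$ and $s\tR(s)$ are bounded on $\C_0$. By the resolvent identity and \eqref{eq:weiss}, $\|CR(s)\|\lesssim\|CR(|s|)\|\lesssim|s|^{-1/2}$, and likewise $\|R(s)B\|\lesssim|s|^{-1/2}$. By \eqref{eq:res} the same bounds hold for $CP\tR$ and $\tR B$. Part~1 now follows from \eqref{eq:weiss} and \eqref{eq:mult}.

For Part~2, let $x$ and $y$ be unit vectors and put $\phi(t)=C\T(t)x$ and $\psi(t)=\ip{\widetilde\T(t)B}{y}$. From $C\T(t)=CR(t^{-1})(t^{-1}\I-A)\T(t)$ we get $\|C\T(t)\|\lesssim t^{-1/2}$. Thus
\[
|\phi(t)|\lesssim t^{-1/2},\qquad|t\phi'(t)|\lesssim t^{1/2}\|A\T(t/2)x\|\lesssim t^{-1/2}.
\]
By admissibility and \eqref{eq:sq}, also $\|\phi\|_2+\|t\phi'\|_2\lesssim1$. The same estimates hold for $\psi$, by Part~1 and duality.

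The pointwise bounds show that $(\phi*\psi)(t)=t\int_0^1\phi(t\tau)\psi(t-t\tau)\dd\tau$ is bounded. They also allow us to differentiate under the integral, which gives
\[
t(\phi*\psi)'=\phi*\psi+(t\phi')*\psi+\phi*(t\psi').
\]
Hilbert's inequality, in the form $\int_0^\infty|(f*g)(t)|\dd t/t\le\pi\|f\|_2\|g\|_2$, now yields $\|(\phi*\psi)'\|_1\lesssim1$. Hence
\[
s\,(CRx)\,\ip{\tR B}{y}=s\Lin\{\phi*\psi\}
\]
is the Laplace transform of a measure whose total variation is bounded independently of $x$ and $y$. It remains to insert a Schmidt expansion of $P-\I$ into \eqref{eq:mult}.
\end{proof}

\subsubsection{Counterexamples with self-adjoint generator}
We borrow from \cite[Thm.~5.1]{SWZ} the idea of separating pairs of modes that cancel each other.

\begin{proposition}\label{prop:trnec}
Let $P\in\Lin(X)$ be self-adjoint and coercive with $P\notin\C\I+\Sch_1$. Then there is a node $\Sigma(A,B,C)$ of sectorial type, with $A$ self-adjoint and $\G=0$, such that $\Sigma(AP,B,CP)$ is $L^2$-well-posed but not BIBO stable.
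\end{proposition}
\begin{proof}
We first find a self-adjoint, coercive $P_0$ with $P-P_0\in\Sch_1$ and an orthonormal system $x_1,y_1,x_2,y_2,\dots$ such that
\[
P_0x_n=p_nx_n,\qquad P_0y_n=r_ny_n,\qquad\sum_n|p_n-r_n|=\infty .
\]
If the essential spectrum of $P$ is a single point $\lambda$, then $P-\lambda\I$ is compact but not of trace class. Take $P_0=P$, let $(r_n)$ be a subsequence of the eigenvalues with $\sum_n|r_n-\lambda|<\infty$, and let $(p_n)$ be the remaining ones.

If the essential spectrum contains points $p\ne r$, Weyl's criterion gives an orthonormal system with $\|Px_n-px_n\|+\|Py_n-ry_n\|\le2^{-n}$. Let $E$ be the orthogonal projection onto its closed span and put
\[
D=\sum_n\big(p\ip{\cdot}{x_n}x_n+r\ip{\cdot}{y_n}y_n\big),\qquad P_0=D+(\I-E)P(\I-E).
\]
Then $PE-D\in\Sch_1$, and so $P-P_0=(PE-D)+(PE-D)^*(\I-E)\in\Sch_1$.

Now let $\mu_n=2^{n^2}$. Let $A$ equal $-\mu_n\I$ on $\spn\{x_n,y_n\}$ and $-\I$ on the orthogonal complement of all these planes, and put
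\[
B=\sum_n\sqrt{\mu_n}\,(x_n+y_n),\qquad Cz=\sum_n\sqrt{\mu_n}\,\ip{z}{x_n-y_n}.
\]
By \eqref{eq:tf} we may take $\G=0$. With $\theta_n(s)=\min\{|s|/\mu_n,\mu_n/|s|\}$ we have, on $\C_0$,
\[
|s|\,\|CR(s)\|^2=|s|\,\|R(s)B\|^2\le2\sum_n\theta_n(s)\lesssim1 .
\]
So $B$ and $C$ are $L^2$-admissible by \eqref{eq:weiss}. By Part~1 of Proposition~\ref{prop:trsuff}, both $\Sigma(AP,B,CP)$ and $\Sigma(AP_0,B,CP_0)$ are $L^2$-well-posed. The latter node has the transfer function
\[
\G_0(s)=\sum_n\Big(\frac{\mu_np_n}{s+\mu_np_n}-\frac{\mu_nr_n}{s+\mu_nr_n}\Big)=\sum_n\frac{s\mu_n(p_n-r_n)}{(s+\mu_np_n)(s+\mu_nr_n)},
\]
whose $n$th term is $O(\theta_n(s))$. Therefore
\[
\G_0(\mu_n)=\frac{p_n-r_n}{(1+p_n)(1+r_n)}+O(2^{-n}),\qquad\G_0(2^n\mu_n)=O(2^{-n}).
\]
The intervals $[\mu_n,2^n\mu_n]$ are disjoint, so $\G_0$ has unbounded variation on $(0,\infty)$. By Lemma~\ref{lem:obstr}, $\G_0\notin\LM$. Part~2 of Proposition~\ref{prop:trsuff}, applied to $\Sigma(AP_0,B,CP_0)$ and the operator $P_0^{-1}P\in\I+\Sch_1$, shows that $\tG-\G_0\in\LM$. Hence $\tG\notin\LM$.
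\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}
Here we use that, for a strongly continuous group on a Hilbert space, $B$ and $C$ are $L^2$-admissible as soon as $RB$ and $CR$ are bounded on a right half-plane \cite[Sec.~5.2]{TW}. We begin with perturbations of rank one.

\begin{lemma}\label{lem:rankone}
Let $\Sigma(A,B,C)$ be the node of Example~\ref{ex:lac} for $a=1$ and an orthonormal basis $e_1,f_1,e_2,f_2,\dots$. Define the unit vector $v=\sum_n2^{-(n+1)/2}(e_n+f_n)$, and let $P=\I+\eta\ip{\cdot}{v}v$ with $\eta>-1$ and $\eta\ne0$. Then $\Sigma(AP,B,CP)$ is $L^2$-well-posed but not BIBO stable.
\end{lemma}
\begin{proof}
We have $P^{-1}=\I+\kappa\ip{\cdot}{v}v$, where $1+\kappa=(1+\eta)^{-1}>0$ and $\kappa\ne0$. For $\re s\ge0$ put $\zeta_n=s+1-i2^n$ and
\[
g(s)=\ip{RB}{v}=CRv=\sum_n\frac{2^{-(n+1)/2}}{\zeta_n},\qquad
d(s)=1+\kappa s\ip{Rv}{v}=1+\kappa+\kappa\sum_n\frac{i-2^{-n}}{\zeta_n}.
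\]
Since $(s\I-AP)P^{-1}Rv=d(s)v$ and $s\I-AP$ is injective, $d(s)\ne0$. For $z\in X_{-1}$ the first identity in \eqref{eq:res} reads $P\tR z=Rz-\kappa s\ip{P\tR z}{v}Rv$. Taking the inner product with $v$ and using \eqref{eq:mult}, we obtain
\begin{equation}\label{eq:rankone}
P\tR z=Rz-\frac{\kappa s\ip{Rz}{v}}{d(s)}Rv,\qquad\tG(s)=-\frac{\kappa s\,g(s)^2}{d(s)} .
\end{equation}

Let $m=m(s)$ be an index that minimises $|\zeta_m|$. For $n\ne m$ we have $2|\zeta_n|\ge|2^n-2^m|\ge2^{n-1}$. Together with $|s|\le|\zeta_n|+2^n$ this gives $|\zeta_n|\gtrsim|s|+2^n$. For the index $m$ itself, $\re\zeta_m\ge1$ implies $|s|\le2^{m+1}|\zeta_m|$. It follows that $RB$ and $CR$ are bounded for $\re s\ge0$ and that, as $|s|\to\infty$,
\begin{gather*}
g(s)=\frac{2^{-(m+1)/2}}{\zeta_m}+O(|s|^{-1}),\qquad d(s)=1+\kappa+\frac{i\kappa}{\zeta_m}+o(1),\\
|g(s)|+\|Rv\|+\|R^*v\|=O(|s|^{-1/2}).
\end{gather*}
For real $\tau$ and $\re\zeta\ge1$ we have $|\zeta|\le(1+|\tau|)|\zeta+i\tau|$. With $\tau=\kappa/(1+\kappa)$ this shows that $|1+\kappa+i\kappa/\zeta_m|\ge(1+\kappa)/(1+|\tau|)$. As $d$ is continuous and has no zeros, $1/d$ is bounded for $\re s\ge0$. By \eqref{eq:rankone}, so are $\tG$, $\tR B$ and $CP\tR$. The operator $AP+P$ is skew-adjoint for $\ip{\cdot}{\cdot}_P$, so $AP$ generates a group. Hence the perturbed node is $L^2$-well-posed.

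At $s=-ik$, $k\ge1$, all $|\zeta_n|$ are at least $k$, so $\tG(-ik)=O(1/k)$. At $s=i2^n$ we have $m=n$ and $\zeta_m=1$, so
\[
\lim_{n\to\infty}\tG(i2^n)=-\frac{i\kappa}{2(1+\kappa+i\kappa)}\ne0 .
\]
By Lemma~\ref{lem:obstr}, $\tG\notin\LM$.
\end{proof}

The general case reduces to this one by means of the additive theory.

\begin{proposition}\label{prop:compact}
Let $P=\I+K$ be self-adjoint and coercive, with $K\ne0$ compact. Then there is a node $\Sigma(A,B,C)$ of contraction type, with $A+\I$ skew-adjoint and $\G=0$, such that $\Sigma(AP,B,CP)$ is $L^2$-well-posed but not BIBO stable.
\end{proposition}
\begin{proof}
Let $\Sigma(A,B,C)$ and $v$ be as in Lemma~\ref{lem:rankone}, on an auxiliary Hilbert space $Z$. A dense subspace meets a closed hyperplane in a dense subspace of that hyperplane. So $v^\perp$ has an orthonormal basis $(z_j)$ contained in $\dom(A)$.

The operator $K$ has an orthonormal basis of eigenvectors whose eigenvalues tend to zero. Select one of them with eigenvalue $\eta\ne0$, and further ones with eigenvalues $\eta_j$ such that $\sum_j|\eta_j|\|Az_j\|<\infty$. Identifying these vectors with $v$ and the $z_j$, we regard $Z$ as a reducing subspace of $P$. On $Z^\perp$ we extend $A$ by $-\I$, and $B$ and $C$ by zero. This summand does not affect admissibility or the transfer functions, so we work in $Z$.

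There $P=P_0+K_1$ with $P_0=\I+\eta\ip{\cdot}{v}v$ and $K_1=\sum_j\eta_j\ip{\cdot}{z_j}z_j$. By the choice of the $\eta_j$, the operator $K_1$ maps into $\dom(A)$, $AK_1$ is of trace class and $CK_1$ is bounded. Moreover,
\[
AP=AP_0+AK_1,\qquad CP=CP_0+CK_1 .
\]
By Lemma~\ref{lem:rankone}, $\Sigma(AP_0,B,CP_0)$ is $L^2$-well-posed but not BIBO stable. By Lemma~\ref{lem:pert} and Proposition~\ref{prop:HSsuff}, the same holds for $\Sigma(AP,B,CP_0)$. Adding the bounded operator $CK_1$ to the output operator retains $L^2$-admissibility. It changes the transfer function by $CK_1(s\I-AP)^{-1}B$, which lies in $\LM$ because $B$ is $L^\infty$-admissible.
\end{proof}

\subsection{Relation to the example from \cite{SWZ}}\label{sec:relation}
The perturbed node in \cite[Thm.~5.1]{SWZ} is $\Sigma(AP,B,C)$ rather than $\Sigma(AP,B,CP)$. Keeping $C$ is possible there because $P$ commutes with $A$. For a general $P$ the operator $C$ is not defined on $\dom(AP)$, and Theorems~\ref{thm:trace} and~\ref{thm:scalar} concern $\Sigma(AP,B,CP)$ only.

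The proof in \cite{SWZ} deduces the loss of BIBO stability from the loss of $L^2$-well-posedness. The two can be separated also when $C$ is kept. Take the node from the proof of Proposition~\ref{prop:trnec} for an orthonormal basis $x_1,y_1,x_2,y_2,\dots$, and define $P$ by $Py_n=y_n$ and $Px_n=p_nx_n$, where $1/p_n=1+(-1)^n/(2n)$. Then $B$ and $C$ remain $L^2$-admissible by \eqref{eq:weiss}. On $\C_0$ the node $\Sigma(AP,B,C)$ has the transfer function
\[
\sum_n\Big(\frac{\mu_n}{s+\mu_np_n}-\frac{\mu_n}{s+\mu_n}\Big)=\sum_{n:\,\mu_n>|s|}\frac{(-1)^n}{2n}+O\Big(\sum_n\theta_n(s)\Big).
\]
This function is bounded, but its values at the points $2^n\mu_n$ have unbounded variation. So the node is $L^2$-well-posed and, by Lemma~\ref{lem:obstr}, not BIBO stable.

\section{Final remarks}
The four theorems describe the perturbations that all systems in a class tolerate. An individual system may tolerate many more, as \cite[Cor.~6.9]{SWZ} shows. For additive perturbations of admissible nodes with analytic semigroup, Proposition~\ref{prop:criterion} decides each single case. We do not have a comparable criterion in the other three situations.

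Our counterexamples are adapted to the given operator $P$ and make no use of a spatial variable. They do not settle what happens for a fixed partial differential equation when $P$ is restricted to multiplication operators. Finally, all counterexamples have one input and one output, while the sufficiency proofs were given for finite-dimensional $U$ and $Y$. We have not determined the corresponding ideals for infinite-dimensional input and output spaces or for Banach state spaces.

\end{document}
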